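# A Three-Quarters Law for Centralized Updates in Hybrid Taxi Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid dispatch algorithm such as H-TD² combines local temporal-difference sweeps with occasional Bellman updates from a dispatch center. We determine how much accuracy these updates can buy. The model is a deterministic Gridworld with effective horizon $H=1/(1-\gamma)\ge2$, whose rewards follow independent Gaussian random walks with step variance $\varepsilon$. The center observes rewards exactly and makes at most $N$ updates in expectation over $T$ steps. Local information travels $v$ cells per step. For $\max\{1,vT/H\}\le N\le T/8$, the best time-averaged root-mean-square policy sub-optimality, in the worst case over maps and initial rewards, is of order
$$H\sqrt{\varepsilon T}\left((\log H)^{1/4}N^{-3/4}+(\log H)^{1/2}N^{-1}\right).$$
The lower bound covers every causal trigger and every local rule of speed $v$. A fixed schedule with no local computation attains it. Tracking the optimal $Q$-table under the same constraints has the slower exponent $N^{-1/2}$. We also obtain the sharp policy rate in every $\ell_p$ norm with $p<\infty$, and on arbitrary deterministic five-action maps. For $N<vT/H\le T/8$, the policy bounds match up to a logarithmic factor.

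## I. Introduction

A fleet of taxis can keep its dispatch policy current in two ways. It can propagate new reward information between neighboring cells, which is cheap but slow. It can also ask a dispatch center to solve the whole problem again. Rivière and Chung [1] combine the two in H-TD². They model the reward as a Gaussian random walk and request a centralized update when a bound on the error of the local $Q$-table exceeds a tolerance. Their analysis leaves open how many updates a given accuracy requires, and whether another trigger or local rule could need far fewer.

We answer both questions. Values move at every step, but a policy loses value only where two routes were nearly tied. After $\ell$ steps without an update, at a time of order $T$, such ties affect a fraction of about $\sqrt{\ell/T}$ of the map and cost about $\sqrt{\varepsilon\ell}$ each. With $\ell=T/N$, this suggests a root-mean-square loss of order $\sqrt{\varepsilon T}N^{-3/4}$. We prove this rate and find its dependence on the discount factor.

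Our contributions, all for deterministic maps with Gaussian random-walk rewards, are the following.

- **A lower bound for hybrid protocols.** On a rectangular Gridworld with a suitable initial reward, no trigger improves on the rate above, and local computation is worth at most order $vT/H$ centralized updates. This holds when $N$ and $vT/H$ are at most $T/8$ (Theorem 4).
- **Matching algorithms.** Given exact rewards, updates at times $\lceil Tj^2/N^2\rceil$ attain the rate on every map, for every initial reward and all finite $p$ (Theorem 1). A purely local protocol covers smaller budgets up to a logarithm (Theorem 2).
- **A separation between policies and tables.** For fixed $H$ and budgets in the range of the abstract, root-mean-square accuracy $\delta$ costs order $(\varepsilon T/\delta^2)^{2/3}$ updates for the policy. It costs order $\varepsilon T/\delta^2$ for the table, which is the criterion of [1] (Proposition 2).
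- **A law for each instance.** For the mean loss over the map, the optimal number of policy changes is the expected growth of the mean optimal value divided by $\delta$, up to one change and a one-step overshoot (Theorem 3).

Sec. II reviews earlier work, and Secs. III and IV define the model. Sec. V gives the algorithms and Sec. VI the lower bounds. The Appendix states the Gaussian inequalities (G1)–(G4) that we use.

## II. Related Work

Several recent papers schedule policy updates in changing Markov decision processes (MDPs). Lee et al. [2] balance updating against holding a policy. Musavi et al. [3] allocate a replanning budget under bounded transition drift. Zhang et al. [4] bound the motion of optimal values along smooth paths of MDPs. Like [1], these works design their rules from upper bounds driven by the size of the drift. We prove a rate that is asymptotically smaller than the drift between updates, and a matching lower bound over all triggers. Earlier lower bounds concern other resources, such as running time under worst-case changes [5] and communication rounds for a fixed MDP [6]. We use the same locality principle as [6].

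That a policy can be more accurate than its value estimate is the action-gap phenomenon [7], usually derived from an assumption on the gaps. Here the random walk supplies the needed regularity. The closest techniques come from online learning. Devroye et al. [8] bound from above the probability of near ties among experts perturbed by random walks. Abernethy et al. [9] use Gaussian smoothing and the trace of the Hessian, and the case $p=1$ of Lemma 2 is essentially that calculation. Our additions are the sharp higher moments and the matching constructions. Moment bounds for near-maximizers of a Gaussian process are studied in [10].

Event triggering outperforms periodic sampling for a scalar diffusion [11], but it can lose this advantage in large multi-agent systems [12]. Our lower bound also relies on having many independent subsystems. The identity behind Theorem 3 is a discrete analogue of Tanaka's formula, and a similar count of threshold switches appears in [13].

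## III. Problem Description

*Notation:* We write $|\cdot|$, $|\cdot|_\infty$ and $|\cdot|_F$ for the Euclidean, maximum and Frobenius norms. For a table with $n_q$ entries and $1\le p<\infty$, let
$$\|x\|_p=\Big(\frac1{n_q}\sum_z|x(z)|^p\Big)^{1/p}.$$
The norm used in [1] is $\sqrt{n_q}\,\|\cdot\|_2$. Norms of random variables are written $\|\cdot\|_{L^p}$. The vectors $g,\xi$ are independent standard Gaussians, and $\bar\Phi$ is the normal tail function. Unless stated otherwise, $c,C>0$ are absolute constants and $C_p$ depends only on $p$. Their values may change between lines.

*Problem Statement:* A *map* is a finite set of cells $\mathcal S$, a set $\mathcal A$ of five actions, and a transition function $f:\mathcal S\times\mathcal A\to\mathcal S$. It has $n_q=5|\mathcal S|$ state-action *pairs*. Distances are measured in the undirected graph with edges $\{s,f(s,a)\}$. In a *Gridworld*, $\mathcal S\subset\mathbb Z^2$ and the actions are staying and the four unit moves. A move that would leave $\mathcal S$ has no effect.

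As in [1], the reward vector is
$$R_t=R_0+W_t,\qquad W_0=0,\qquad W_{t+1}-W_t\sim\mathcal N(0,\varepsilon I),$$
with independent increments and an arbitrary deterministic $R_0$. Let $\omega$ collect all randomness independent of $W$, such as seeds and measurement noise.

A *hybrid protocol with budget $N$ and speed $v\ge0$* knows the map, $R_0$ and all parameters. It has two parts.

1. The center chooses update times $\mathcal U\subset\{1,\dots,T\}$ with $\mathbb E|\mathcal U|\le N$. The event $\{t\in\mathcal U\}$ is determined by $\omega,R_0,\dots,R_t$. Let $\tau(t)$ be the last time in $\mathcal U\cup\{0\}$ that is at most $t$.
2. The action $\pi_t(s)$ is a measurable function of $\omega$, of $\mathcal U\cap[1,t]$, of $R_0,\dots,R_{\tau(t)}$, and of the entries $R_u(s',\cdot)$ with
$$u\le t,\qquad \operatorname{dist}(s,s')\le v\,(t-u+1).\tag{1}$$

Computation and message sizes are unrestricted. Cells may also draw inferences from the absence of an update.

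The reward filter of H-TD² acts entrywise, and each of its sweeps moves information by one cell. Its table and greedy policy therefore satisfy this definition with $v=1$, provided its observation and gain matrices are exogenous, as they are treated in the analysis of [1]. We do not study its task-assignment stage.

## IV. Cell-Based Values and Regret

Fix $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$. A policy $\pi:\mathcal S\to\mathcal A$ and a pair $z$ determine a trajectory of pairs $z_0=z,z_1,\dots$. With $e_z$ the coordinate vectors, define
$$x_z^\pi=\sum_{i\ge0}\gamma^ie_{z_i},\qquad Q^\pi(R)(z)=\langle x^\pi_z,R\rangle,\qquad Q^{\rm b}(R)=\max_\pi Q^\pi(R).$$
One policy $\pi^{\rm b}(R)$, chosen with a fixed tie-breaking rule, attains the maximum at all pairs. The table $Q^{\rm b}(R)$ is the fixed point of
$$(\mathcal T_RQ)(s,a)=R(s,a)+\gamma\max_{a'}Q(f(s,a),a').$$

Our benchmark, like that of [1], is the Bellman solution for the current reward. The *loss* and the *average regret* are
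$$D_t=Q^{\rm b}(R_t)-Q^{\pi_t}(R_t)\ge0,\qquad \mathrm{Reg}_p=\frac1T\sum_{t=1}^T\mathbb E\|D_t\|_p .$$
We treat two classes of maps together. Put $\kappa=\sqrt{\log(eH)}$ for Gridworlds and $\kappa=\sqrt H$ for general maps. The rate is
$$r_p(N)=H\sqrt{\varepsilon T}\left(\kappa^{1/p}N^{-\frac{p+1}{2p}}+\kappa N^{-1}\right).\tag{2}$$

**Lemma 1.** *For every pair $z$, we have $|x_z^\pi|\le H$ and $\big\|\max_\pi|\langle x_z^\pi,g\rangle|\big\|_{L^p}\le C_pH\kappa$.*

*Proof.* The first claim is the triangle inequality. Let $S_i(z,g)$ be the largest $|g(z')|$ over pairs $z'$ reachable from $z$ in $i$ steps. There are at most $k_i=5^i$ such pairs, and in a Gridworld we may take $k_i=5(2i+1)^2$. By (G1),
$$\|S_i(z,g)\|_{L^p}\le C_p\sqrt{\log 2k_i}.\tag{3}$$
The maximum in the lemma is at most $\sum_i\gamma^iS_i(z,g)$. The weights $\gamma^i/H$ form a distribution with mean $H-1$, so Jensen's inequality completes the proof. ∎

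## V. Algorithm Description and Analysis

### A. Loss of an Outdated Maximizer

The main estimate is independent of the dimension and needs no assumption on action gaps.

**Lemma 2.** *Let $K$ be a finite set of vectors of length at most $L$, with $\mathbb E\max_{x\in K}|\langle x,g\rangle|\le L\lambda$ and $\lambda\ge1$. Put $V(y)=\max_{x\in K}\langle x,y\rangle$. For $\sigma,\rho>0$, let $R=R_0+\sigma g$ and $R'=R+\sigma\rho\xi$. Let $\hat x\in K$ be a function of $g$ whose initial loss $\eta=V(R)-\langle\hat x,R\rangle$ satisfies $\|\eta\|_{L^p}\le\sigma L\lambda\rho^2$. Then $D=V(R')-\langle\hat x,R'\rangle$ satisfies*
$$\|D\|_{L^p}\le C_p\,\sigma L\left(\lambda^{1/p}\rho^{1+1/p}+\lambda\rho^2\right).$$

*Proof.* Rescale so that $\sigma=L=1$. We bound the curvature of a smoothing of $V$, then the conditional mean of $D$, and then its fluctuation.

*Step 1:* For $r>0$, the function $V_r(y)=\mathbb EV(y+\sqrt r\,\xi)$ is smooth and convex. Its gradient lies in the convex hull of $K$, and
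$$\nabla^2V_r(y)=r^{-1/2}\,\mathbb E\big[\nabla V(y+\sqrt r\,\xi)\,\xi^\top\big].$$
The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives $|\nabla^2V_r|_F\le r^{-1/2}$. Convexity gives $|\nabla^2V_r|_F\le\operatorname{tr}\nabla^2V_r$.

Put $F(g)=\nabla V_r(R_0+g)$. Gaussian integration by parts yields
$$\mathbb E\operatorname{tr}\nabla^2V_r(R)=\mathbb E\langle g,F(g)\rangle\le\lambda.\tag{4}$$
These three bounds imply $\mathbb E|\nabla^2V_r(R)|_F^p\le\lambda r^{-(p-1)/2}$. Moreover $|F|\le1$ and $|\langle g,F\rangle|\le\max_K|\langle x,g\rangle|$, whose $L^p$ norm is at most $C_p\lambda$ by (G2). For $p>1$, Meyer's inequality (G4) now gives
$$\|\operatorname{tr}\nabla^2V_r(R)\|_{L^p}\le C_p\left(\lambda+\lambda^{1/p}r^{-\frac{p-1}{2p}}\right).\tag{5}$$
For $p=1$, (5) follows from (4).

*Step 2:* We have $\mu:=\mathbb E[D\mid g]=\eta+V_{\rho^2}(R)-V(R)$. By the heat equation,
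$$\mu=\eta+\frac12\int_0^{\rho^2}\operatorname{tr}\nabla^2V_r(R)\,dr .$$
Integrating (4) and (5) gives
$$\mathbb E\mu\le\tfrac32\lambda\rho^2,\qquad\|\mu\|_{L^p}\le C_p\left(\lambda\rho^2+\lambda^{1/p}\rho^{1+1/p}\right).\tag{6}$$

*Step 3:* Condition on $g$. Then $D$ is nonnegative and $2\rho$-Lipschitz in $\xi$, with a median $y_0\le2\mu$. Let $G(y)=\mathbb P(D>y_0+y\mid g)$, which is at most $1/2$ for $y\ge0$. Since $\bar\Phi(\alpha+w)\le\bar\Phi(\alpha)e^{-w^2/2}$ for $\alpha,w\ge0$, (G3) implies
$$G(y)\le G(y/2)\,e^{-y^2/(32\rho^2)}.$$
Therefore
$$\int_0^\infty py^{p-1}G(y)\,dy\le C_p\rho^{p-1}\int_0^\infty G(y/2)\,dy\le2C_p\rho^{p-1}\mu .$$
It follows that $\mathbb E[D^p\mid g]\le C_p(\mu^p+\rho^{p-1}\mu)$. Take expectations and apply (6). ∎

### B. Centralized Updates on a Quadratic Clock

Near ties become rarer as the reward spreads out, so updates should become less frequent.

> **Algorithm 1: Quadratic clock**
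> 1. Set $t_j=\lceil Tj^2/N^2\rceil$ for $j=0,\dots,N$.
> 2. At time $t_j$, broadcast $\pi^{\rm b}(R_{t_j})$.
> 3. Keep this policy until the next update.

**Theorem 1.** *For every map, initial reward, integer $N\ge1$ and $t\le T$, Algorithm 1 satisfies $(\mathbb E\|D_t\|_p^p)^{1/p}\le C_pr_p(N)$.*

*Proof.* Let $j=\lfloor N\sqrt{t/T}\rfloor$, so the policy in use dates from $u=t_j$. It suffices to bound $\|D_t(z)\|_{L^p}$ for each $z$. The case $t=u$ is trivial.

If $j=0$, then $t<T/N^2$ and $D_t(z)\le2\max_\pi|\langle x^\pi_z,W_t\rangle|$. Lemma 1 gives the bound $C_pH\kappa\sqrt{\varepsilon T}/N$.

If $j\ge1$, then $u\ge Tj^2/N^2$ and $t-u\le3Tj/N^2$. Apply Lemma 2 to $K=\{x^\pi_z\}_\pi$ with $L=H$, $\lambda=C\kappa$, $\eta=0$, $\sigma=\sqrt{\varepsilon u}$ and $\rho^2=(t-u)/u$. Here
$$\sigma\rho\le\sqrt{3\varepsilon T/N},\qquad\sigma\rho^2\le3\sqrt{\varepsilon T}/N .$$
The claim follows from $\sigma\rho^{1+1/p}=(\sigma\rho)^{1-1/p}(\sigma\rho^2)^{1/p}$. ∎

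### C. Distributed Updates without a Center

**Theorem 2.** *Let $0<v\le H$. On every map and for every initial reward, some protocol with speed $v$, exact local observations and no centralized updates satisfies*
$$\mathrm{Reg}_p\le C_p\,r_p\!\left(\frac{vT}{H\log(HT)}\right).$$

*Proof.* Put $n_s=\lceil4H\log(HT)\rceil$ and $\ell=\lceil n_s/v\rceil$. For $t\le\ell$, use $\pi^{\rm b}(R_0)$. For $t>\ell$, put $u=t-\ell$ and act greedily with respect to $\tilde Q=\mathcal T_{R_u}^{n_s}Q^{\rm b}(R_0)$. Each row of $\tilde Q$ uses $R_u$ only within distance $n_s$, so (1) holds.

*Step 1:* Write $Q=Q^{\rm b}(R_u)$ and $S_i(z)=S_i(z,W_u)$. Initially, $|Q^{\rm b}(R_0)-Q|(z)\le\sum_{i\ge0}\gamma^iS_i(z)$. After a sweep, the error at $z$ is at most $\gamma$ times the largest previous error at a successor of $z$. Hence
$$|\tilde Q-Q|(z)\le\sum_{i\ge n_s}\gamma^iS_i(z).$$
Let $z_j=(s_j,a_j)$ be the greedy trajectory from $z$. Its loss under $R_u$ telescopes:
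$$\eta=\sum_{j\ge1}\gamma^j\Big(\max_aQ(s_j,a)-Q(z_j)\Big)\le2\sum_{j\ge1}\sum_{i\ge n_s}\gamma^{i+j}S_{i+j}(z).$$
By (3) and $\gamma^{n_s/2}\le(HT)^{-2}$,
$$\|\eta\|_{L^p}\le C_p\sqrt{\varepsilon u}\sum_{i>n_s}i^{3/2}\gamma^i\le C_p\sqrt{\varepsilon u}\,H^{1/2}T^{-2}.$$

*Step 2:* Since $\rho^2=\ell/u\ge1/T$, Lemma 2 applies with $\sigma=\sqrt{\varepsilon u}$, $L=H$ and $\lambda=C_p\kappa$. It gives
$$\mathbb E\|D_t\|_p\le C_pH\sqrt\varepsilon\left(\kappa^{1/p}\ell^{\frac{p+1}{2p}}u^{-\frac1{2p}}+\kappa\ell u^{-1/2}\right).$$
These times contribute at most $C_pr_p(T/\ell)$ to the average. By Lemma 1, the times $t\le\ell$ contribute at most $C_p(\ell/T)H\kappa\sqrt{\varepsilon T}$, which obeys the same bound. Finally, $\ell\le CH\log(HT)/v$. ∎

### D. Triggered Updates with a Sure Guarantee

A center that monitors the loss can enforce a tolerance on every sample path. Monitoring requires computation, so the budgets in this subsection count broadcasts only.

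**Proposition 1.** *Let $1<p<\infty$ and let $N\ge1$ be an integer. On every map and for every initial reward, some protocol with budget $2N$ and speed $0$ keeps $\|D_t\|_p\le C_pr_p(N)$ for all $t\le T$ surely.*

*Proof.* Fix a tolerance $\delta$. At level $i\ge0$, partition $\{0,\dots,T\}$ into intervals according to the value of $\lfloor2^iN\sqrt{t/T}\rfloor$. The partitions are nested, each interval has at most two children, and eventually all intervals are singletons.

Assign to each interval the optimal policy at its first time. The interval *fails* when the $\|\cdot\|_p$ loss of this policy first exceeds $\delta$ within it. At time $t$, use the coarsest interval containing $t$ that has not failed by time $t$. Singletons never fail, so the tolerance always holds.

Each interval is in use during at most one stretch of time, and only if it has level zero or its parent has failed. If $n_f$ intervals fail, there are thus at most $N+2n_f$ updates.

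For a fixed policy, each entry of the loss is a nonnegative convex function of $R_t$. The $p$-th power of its norm is therefore a submartingale. By Doob's inequality and Theorem 1, a level-$i$ interval fails with probability at most $(C_pr_p(2^iN)/\delta)^p$. There are at most $2^{i+1}N$ such intervals, and $r_p(2^iN)^p\le2^{-i(p+1)/2}r_p(N)^p$. Hence
$$\mathbb En_f\le2N\left(\frac{C_pr_p(N)}\delta\right)^p\sum_{i\ge0}2^{-i(p-1)/2}.$$
Taking $\delta$ to be a large enough multiple of $r_p(N)$ makes this at most $N/2$. ∎

For $p=1$ we can treat each instance separately. Consider causal policy sequences that start from $\pi^{\rm b}(R_0)$ and keep $\|D_t\|_1\le\delta$ for all $t\le T$ almost surely. Let $N^*(\delta)$ be the infimum of their expected numbers of policy changes. Define
$$\bar V(R)=\frac1{n_q}\sum_zQ^{\rm b}(R)(z),\qquad\Delta=\mathbb E\bar V(R_T)-\bar V(R_0).$$

**Theorem 3.** *For every map, initial reward and $\delta>0$,*
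$$\frac\Delta{\delta+\theta}-1\le N^*(\delta)\le\frac\Delta\delta,\qquad\theta=CH\sqrt\varepsilon\left(\kappa+\sqrt{\log T}\right).$$
*The upper bound holds for the rule that installs $\pi^{\rm b}(R_t)$ whenever the mean loss would otherwise exceed $\delta$.*

*Proof.* Let $G_t=\|D_t\|_1$, and let $G_t^-$ be the mean loss of $\pi_{t-1}$ under $R_t$. The value of $\pi_{t-1}$ is linear in the reward, so its increment has mean zero. Thus $\mathbb E(G_t^--G_{t-1})=\mathbb E\bar V(R_t)-\mathbb E\bar V(R_{t-1})$. Summing gives
$$\Delta=\mathbb EG_T+\sum_{t=1}^T\mathbb E(G_t^--G_t).\tag{7}$$
The difference $G_t^--G_t$ vanishes unless the policy changes. Under the stated rule it exceeds $\delta$ at every change, which proves the upper bound.

For any admissible sequence, $G_t^-\le\delta+\zeta_t$, where
$$\zeta_t=\frac2{n_q}\sum_z\max_\pi|\langle x_z^\pi,R_t-R_{t-1}\rangle|.$$
By Lemma 1, $\zeta_t$ has mean at most $CH\kappa\sqrt\varepsilon$ and is a $2H\sqrt\varepsilon$-Lipschitz function of a standard Gaussian. So (G2) gives $\sum_t\mathbb E(\zeta_t-\theta)_+\le\theta$ when the constant in $\theta$ is large enough. If the sequence makes $n_c$ changes, (7) yields $\Delta\le\delta+(\delta+\theta)\mathbb En_c+\theta$. ∎

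## VI. Worst-Case Environments

We build maps with many independent junctions, each choosing among distant taxi stands. The distance hides recent changes from local rules. The number of junctions ensures that, with high probability, many choices are wrong whenever the last update is old, however the trigger was designed.

### A. Near Ties at One Junction

**Lemma 3.** *Let $k\ge2$, $\lambda=\sqrt{\log(ek)}$ and $0<\rho\le1$. Let $b\in\mathbb R^k$ be independent of $(g,\xi)$ with $\mathbb E|b|_\infty\le\beta$, and put $X=b+g$. Define*
$$\Lambda_j(x)=\max_i(x_i+\rho\xi_i)-(x_j+\rho\xi_j).$$
*There are $c_*=c_*(\beta)\in(0,1]$ and a Borel set $A$ such that $\mathbb P(X\in A)\ge c_*\min\{1,\lambda\rho\}$ and*
$$\mathbb P\big(\Lambda_j(x)\ge c_*\rho\max\{1,\lambda\rho\}\big)\ge c_*\qquad\text{for all }x\in A\text{ and all }j .$$

*Proof.* Constants in this proof may depend on $\beta$. Let $J$ be the almost surely unique maximizing index of $X$, and put $\nu=\mathbb Eg_J$. We first bound $\nu$, and then treat small and large $\lambda\rho$.

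*Step 1:* Put $U_j=\max_{i\ne j}X_i-b_j$. This variable is independent of $g_j$, and $J=j$ exactly when $g_j>U_j$. The function
$$h(y)=\mathbb E[g_1\mid g_1>y]=-(\log\bar\Phi)'(y)$$
is positive and increasing. Conditioning on $U_j$, summing over $j$, and using Jensen's inequality and (G1), we get
$$\mathbb Eh(U_J)=\nu,\qquad\mathbb Eh(U_J)^2\le\mathbb Eg_J^2\le C\lambda^2 .$$
Since $g_J\ge\max_ig_i-2|b|_\infty$, (G1) gives $\nu\ge c\lambda-2\beta$. The event $\{|b|_\infty\le2\beta,\ g_1\ge0,\ g_2\ge0\}$ has probability at least $1/8$ and forces $U_J\ge-4\beta$. Hence also $\nu\ge h(-4\beta)/8$. Together these bounds give $\nu\ge c_1\lambda$ for some $c_1>0$.

*Step 2:* Let $\Gamma(x)$ be the gap between the two largest coordinates of $x$. For $y\ge0$,
$$\mathbb P(\Gamma(X)>y)=\sum_j\mathbb E\bar\Phi(U_j+y)\le\mathbb Ee^{-yh(U_J)}\le1-c_1\lambda y+C\lambda^2y^2 .$$
Take $y=\min\{\rho,c_2/\lambda\}$ with $c_2$ small. Then $A=\{\Gamma\le\rho\}$ has probability at least $c\min\{1,\lambda\rho\}$.

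For $x\in A$ and any $j$, some $i\ne j$ has $x_i\ge x_j-\rho$. Thus $\Lambda_j(x)\ge\rho$ whenever $\xi_i-\xi_j\ge2$, an event of probability $\bar\Phi(\sqrt2)$. This proves the lemma when $\lambda\rho\le B:=\max\{1,24/c_1\}$.

*Step 3:* Suppose $\lambda\rho>B$. Put $\psi(x)=\mathbb E\max_i(x_i+\rho\xi_i)-\max_ix_i$. The vector $X+\rho\xi$ has the law of $b+\sqrt{1+\rho^2}\,g$. Evaluating the latter at the index $J$ gives
$$\mathbb E\psi(X)\ge\big(\sqrt{1+\rho^2}-1\big)\nu\ge c_1\lambda\rho^2/3 .$$
Also $\psi(X)=\mathbb E[\Lambda_J(X)\mid X]$. Apply Lemma 2 conditionally on $b$, with $K$ the standard basis. Since $\lambda\rho\ge1$, it gives $\|\psi(X)\|_{L^2}\le C\lambda\rho^2$. By the Paley–Zygmund inequality, $A=\{\psi\ge c_1\lambda\rho^2/6\}$ has probability at least $c$.

For $x\in A$, every $\Lambda_j(x)$ has mean at least $\psi(x)\ge4\rho$. Its variance is at most $2\rho^2$ by (G2). Chebyshev's inequality gives $\Lambda_j(x)\ge\psi(x)/2$ with probability at least $1/2$. ∎

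### B. The Maps

Put $n=\lceil H\rceil$ and $d=2n$. Since $d\le3H$ and $\gamma^H\ge1/4$, we have $\gamma^d\ge1/64$. Each map consists of $m$ identical blocks. We set $R_0=0$ on certain *allowed* pairs and $R_0=-M$ on all others.

*Gridworld block.* The cells are $(x,y)$ with $-n\le x\le2n$ and $0\le y<n$. The *root* is $(0,0)$. The allowed pairs are as follows.

- For $0\le j<n$, *route* $j$ goes up $j$ steps from the root, then right $2n-j$ steps, and then stays forever at the *stand* $(2n-j,j)$.
- Cells with $x<0$ are *feeders*. A feeder moves down if $y>0$ and right if $y=0$.

There are $k=n$ routes. Stacking the blocks vertically gives a rectangle without obstacles.

*General block.* Take a complete binary tree of depth $n$, directed away from its root. Extend each leaf by a path of $n$ edges that ends at a stand with a loop. Add as many feeders as there are other cells, each with one edge to the root. These edges and loops are the allowed pairs, and all remaining actions are self-loops. There are $k=2^n$ routes, and the map is the disjoint union of the blocks.

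A *junction* is a cell with two allowed actions, and a *feeder pair* is the allowed pair at a feeder. Both constructions have these properties.

1. Every route reaches its stand in exactly $d$ steps. Every feeder pair $z$ leads to the root in $d_z\le d$ steps.
2. Every junction and feeder is at distance greater than $H$ from every stand.
3. Feeder pairs make up at least $1/18$ of the pairs in a block.
4. We have $\lambda=\sqrt{\log(ek)}\ge c\kappa$ and $\log(2k)\le CH$.

Choose $M$ so large that $\Omega_t=\{|W_t|_\infty\le\gamma^{2d}M/(2H)\}$ has probability at least $7/8$ for every $t\le T$.

In each block, let $J(\pi)$ be the route obtained by following $\pi$ at junctions and the allowed action elsewhere. If this meets a junction where $\pi$ is not allowed, let $J(\pi)$ be the first route. For a feeder pair $z$, let $Y_j(z)$ be the value under $R_t$ of going from $z$ to the root and then following route $j$. We claim that
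$$Q^\pi(R_t)(z)\le Y_{J(\pi)}(z)\qquad\text{on }\Omega_t,\text{ for every }\pi.\tag{8}$$
If the trajectory of $\pi$ uses only allowed pairs, equality holds. Otherwise it uses a pair that is not allowed by step $2d$, because a policy that takes a stand's allowed loop once takes it forever. Its value is then at most
$$-\gamma^{2d}M+H|W_t|_\infty\le-H|W_t|_\infty\le Y_{J(\pi)}(z).$$

### C. Results

**Theorem 4.** *Let $N\ge1$ and $v\ge0$, and suppose $N_*:=\max\{N,vT/H\}\le T/8$. There are a rectangular Gridworld with $O(H^2\sqrt{N_*})$ cells and an initial reward on which every hybrid protocol with budget $N$ and speed $v$ satisfies*
$$\mathrm{Reg}_p\ge c\,r_p(N_*)\qquad\text{for all }1\le p<\infty .$$
*On a suitable general map, the same bound holds with $\kappa=\sqrt H$.*

*Proof.* We show that recent changes at the stands are hidden, that this causes loss in many blocks, and that the budget cannot prevent it at most times.

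Put $\ell=\lfloor T/(8N_*)\rfloor\ge1$, so that $v\ell\le H$ and $\ell N\le T/8$. Fix $t\in(T/2,T]$ and set
$$u=t-\ell,\qquad\rho=\sqrt{\ell/u},\qquad\sigma=\gamma^dH\sqrt{\varepsilon u}.$$
Then $u\ge3T/8$, so $\sigma\ge cH\sqrt{\varepsilon T}$ and $1/(4\sqrt{N_*})\le\rho\le1$.

*Step 1:* Let $\mathcal G$ be the $\sigma$-field generated by $\omega$, all rewards up to time $u$, and all rewards up to time $t$ except those of the allowed loops at stands. Let $E_t$ be the event that no update occurs in $(u,t]$.

On $E_t$, we have $\mathcal U\cap[1,t]=\mathcal U\cap[1,u]$ and $\tau(t)=\tau(u)$. By (1) and property 2, no junction or feeder sees a stand's reward after time $u$. Evaluate the decision function of such a cell with $\mathcal U\cap[1,u]$ and $\tau(u)$ in place of $\mathcal U\cap[1,t]$ and $\tau(t)$. The result is $\mathcal G$-measurable and equals the actual output on $E_t$.

Each block therefore has a $\mathcal G$-measurable route $\hat J$ that equals $J(\pi_t)$ on $E_t$. We never condition on $E_t$, which may depend on the hidden increments.

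*Step 2:* In one block, let $z_{j,0},\dots,z_{j,d-1}$ be the moves of route $j$ and let $z_j^*$ be its loop. Define
$$b_j=\frac1\sigma\sum_{i<d}\gamma^iW_t(z_{j,i}),\qquad g_j=\frac{W_u(z_j^*)}{\sqrt{\varepsilon u}},\qquad\xi_j=\frac{(W_t-W_u)(z_j^*)}{\sqrt{\varepsilon\ell}} .$$
The vectors $b,g,\xi$ are independent, and different blocks are independent. The vector $X=b+g$ is $\mathcal G$-measurable, while the vectors $\xi$ of all blocks are jointly independent of $\mathcal G$.

The value of route $j$ from the root is $\sigma(X_j+\rho\xi_j)$. By (8), every feeder pair of the block satisfies
$$D_t(z)\ge\gamma^{d_z}\sigma\Lambda_{\hat J}(X)\ge\sigma\Lambda_{\hat J}(X)/64\qquad\text{on }E_t\cap\Omega_t.\tag{9}$$
Each $b_j$ is a centered Gaussian with variance at most $d\varepsilon t/\sigma^2\le C/H$. By property 4 and (G1), $\mathbb E|b|_\infty$ is at most an absolute constant. Lemma 3 therefore applies with an absolute $c_*$.

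*Step 3:* Let $Z$ count the blocks in which $X\in A$ and $\Lambda_{\hat J}(X)\ge c_*\rho\max\{1,\lambda\rho\}$. The events $X\in A$ are independent across blocks. Given $\mathcal G$, each block with $X\in A$ is counted independently with probability at least $c_*$. So $Z$ stochastically dominates a binomial variable with parameters $m$ and $q=c_*^2\min\{1,\lambda\rho\}$.

Choose $m=\lceil128\sqrt{N_*}/c_*^2\rceil$. Then $mq\ge32$, and Chebyshev's inequality gives $\mathbb P(Z\ge mq/2)\ge7/8$. On $E_t\cap\Omega_t\cap\{Z\ge mq/2\}$, (9) and properties 3 and 4 imply
$$\|D_t\|_p\ge\Big(\frac q{36}\Big)^{1/p}\frac{\sigma c_*\rho\max\{1,\lambda\rho\}}{64}\ge c\,\sigma\max\{\lambda^{1/p}\rho^{1+1/p},\lambda\rho^2\}\ge c\,r_p(N_*).$$
This event has probability at least $3/4-\mathbb P(E_t^c)$.

*Step 4:* Each update lies in at most $\ell$ of the windows $(t-\ell,t]$. Hence
$$\sum_{T/2<t\le T}\Big(\frac34-\mathbb P(E_t^c)\Big)\ge\frac{3T}8-\ell N\ge\frac T4.\tag{10}$$
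Averaging over $t$ proves the theorem. ∎

Theorems 1, 2 and 4 combine into the full trade-off.

**Corollary 1.** *For either class of maps, let $\mathrm{Reg}_p^*$ be the supremum, over maps and initial rewards, of the optimal regret with budget $N$ and speed $v$. If $N\ge1$ is an integer and $\max\{N,vT/H\}\le T/8$, then*
$$c\,r_p\!\left(\max\Big\{N,\frac{vT}H\Big\}\right)\le\mathrm{Reg}_p^*\le C_p\,r_p\!\left(\max\Big\{N,\frac{vT}{H\log(HT)}\Big\}\right).$$
*In particular, $\mathrm{Reg}_p^*$ is of order $r_p(N)$ whenever also $N\ge vT/H$.*

**Remark 1.** The map in Theorem 4 must grow with $N$. Lemma 1 gives $\Delta\le CH\kappa\sqrt{\varepsilon T}$, so with budget $N$ the rule of Theorem 3 achieves
$$\|D_t\|_p\le n_q^{1-1/p}\|D_t\|_1\le Cn_q^{1-1/p}H\kappa\sqrt{\varepsilon T}/N .$$
For fixed $H$ and $p>1$, this is $o(r_p(N))$ when $n_q=o(\sqrt N)$. The factor $\sqrt N$ in the size of the construction is therefore necessary.

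We finish with the criterion of [1]. Suppose a protocol outputs a row $\hat Q_t(s,\cdot)$ in place of an action, using the same information.

**Proposition 2.** *Under the assumptions of Theorem 4, there are a Gridworld and an initial reward on which every such protocol satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\hat Q_t-Q^{\rm b}(R_t)\|_p\ge cH\sqrt{\varepsilon T/N_*}.$$
*For integer $N$, error $C_pH\sqrt{\varepsilon T/N}$ is attainable on every map with speed $0$.*

*Proof.* Take one Gridworld block and allow only the feeder pairs and route $0$. We use the notation of the previous proof. For a feeder pair $z$, (8) gives $Q^{\rm b}(R_t)(z)=Y_0(z)$ on $\Omega_t$. The variable $Y_0(z)$ is $\gamma^{d_z}\sigma\rho\xi_0$ plus a $\mathcal G$-measurable term. By Step 1, $\hat Q_t(z)$ equals a $\mathcal G$-measurable variable on $E_t$.

A standard normal lies within $1/8$ of a given point with probability less than $1/8$. So the error at $z$ is at least $\sigma\rho/512$ with probability at least $3/4-\mathbb P(E_t^c)$. The lower bound follows from (10), property 3 and $\|\cdot\|_p\ge\|\cdot\|_1$.

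For the upper bound, update at times $\lceil jT/N\rceil$ and output $\mathbb E[Q^{\rm b}(R_t)\mid R_{\tau(t)}]$. Each entry of $Q^{\rm b}$ is $H$-Lipschitz and $t-\tau(t)\le T/N$, so (G2) applies. ∎

**Remark 2.** With complete, noiseless measurements, Theorem 1 of [1] asserts a table error of at most $2H\sqrt\varepsilon$ in our normalization, without centralized updates. Proposition 2 with $v=N=1$ and $T\ge H\ge8$ gives at least $cH^{3/2}\sqrt\varepsilon$. The bound of [1] omits the lag behind the moving fixed point and cannot hold for large $H$. Both expressions scale as $\sqrt\varepsilon$, so slower drift does not remove the discrepancy.

**Remark 3.** A taxi that knows $R_t$ can avoid Proposition 2 by evaluating the policy of Algorithm 1 exactly. The error of the resulting table is precisely $D_t$. On a deterministic map this takes $O(n_q)$ arithmetic operations, the same order as one sweep: solve the cycles of the policy and then substitute backwards. This computation reads distant rewards immediately, so it does not obey (1).

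## VII. Conclusion

For Gaussian random-walk rewards on deterministic maps, and $\max\{1,vT/H\}\le N\le T/8$, the optimal worst-case policy regret is given by (2) up to constants depending on $p$. In the Euclidean norm the leading exponent is $3/4$, compared with $1/2$ for the $Q$-table. A fixed quadratic clock attains the policy rate, so in this range triggers and local sweeps improve the worst case by at most a constant factor.

Two limitations remain. The bounds differ by a logarithm when $N<vT/H$, and the upper bounds assume exact reward observations. The lower bounds also hold with noisy observations, but we have not determined the sharp rate in that setting.

## Appendix: Gaussian Inequalities

All constants below are independent of the dimension. Statements (G1)–(G3) are standard; see [14].

**(G1) Maxima.** For $k$ centered Gaussian variables of variance at most one, with any dependence, $\|\max_j|g_j|\|_{L^p}\le C_p\sqrt{\log2k}$. If they are independent and standard and $k\ge2$, then $\mathbb E\max_jg_j\ge c\sqrt{\log(ek)}$.

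**(G2) Concentration.** If $\phi$ is $L$-Lipschitz, then $\operatorname{Var}\phi(g)\le L^2$ and $\mathbb P(|\phi(g)-\mathbb E\phi(g)|>y)\le2e^{-y^2/(2L^2)}$. Hence $\|\phi(g)-\mathbb E\phi(g)\|_{L^p}\le C_pL$.

**(G3) Isoperimetry.** If $\phi$ is $L$-Lipschitz and $\mathbb P(\phi(g)>y)=\bar\Phi(\alpha)$, then $\mathbb P(\phi(g)>y+Lw)\le\bar\Phi(\alpha+w)$ for all $w\ge0$.

**(G4) Meyer's inequality** [15, Prop. 1.5.8]. Let $1<p<\infty$, and let $F$ be a smooth bounded vector field with bounded Jacobian $\nabla F$. Then
$$\big\|\langle g,F(g)\rangle-\operatorname{tr}\nabla F(g)\big\|_{L^p}\le C_p\Big(|\mathbb EF(g)|+\big\||\nabla F(g)|_F\big\|_{L^p}\Big).$$
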